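# Storage capacity limits optimal lossy compression by monotonic perceptrons with Gaussian patterns or a fixed margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many couplings a perceptron with the sign transfer function needs in order to decode an asymptotically optimal lossy code for $M$ i.i.d. Boolean symbols. The couplings may be real, the codebook is arbitrary, and only the entropy of the output is charged as rate. For Gaussian patterns and a common threshold, we prove that the answer is given by Gardner's storage capacity for independent labels with the optimal reproduction bias. For unbiased messages this means $M/2$ couplings to leading order, however low the positive rate is. The same bound for unbiased messages holds for arbitrary patterns if the local fields keep a fixed margin relative to their root mean square. With a non-monotonic transfer function and Gaussian patterns, a number of couplings proportional to the compressed length suffices. The lower bounds follow by continuing a dual certificate analytically in the noise level.

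## I. INTRODUCTION

Rate-distortion theory [1] and the theory of perceptron storage [2,3] both ask how economically a random sequence can be represented. The first counts bits and tolerates errors. The second counts couplings and, in its basic form, tolerates none. Hosaka, Kabashima and Nishimori [4] connected the two by using a perceptron with $N$ Ising couplings to decode a message of length $M$. They found that the monotonic transfer function $\mathrm{sign}(u)$ misses the rate-distortion limit. Their replica analysis indicates that the window $\mathrm{sign}(k-|u|)$ attains it for most parameters.

Our aim is to determine how far the monotonic perceptron can be improved. We give it real couplings, let it use any subset of its outputs as a codebook, and charge only the entropy of the output. The rate is then no longer tied to $N$, and optimal compression is trivially possible at $N=M$. The question is how small $N$ can be.

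A code of low rate has few words, so one might expect it to fit into few dimensions. We show that for unbiased messages it does not, if the patterns are Gaussian or the fields keep a fixed margin. Optimality then requires $N\simeq M/2$ at every rate in $(0,1)$, which is already enough to store a typical message without error. For Gaussian patterns we also find the exact threshold for every bias.

Replica studies have extended the scheme of Ref. [4] to tree networks with Ising couplings [5,6]. Rigorous limits are known for two-layer autoencoders, where the encoder is restricted as well [7]. Dimension requirements for threshold readouts have been studied when all sparse label vectors must be represented [8,9]. These works do not bound the dimension of a freely chosen optimal code. Counting outputs gives only $H_2(N/M)\gtrsim R$, where $H_2$ is the binary entropy, and this becomes vacuous as the rate $R$ tends to zero. Forster's spectral bound on sign rank [10] cannot exceed $\sqrt M$ here.

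Good codes are known to resemble independent sequences in their low-order statistics, or after passage through noise [11–13]. Linear separability, however, is a global property of the noiseless word. Our main step carries the resemblance from high noise to zero noise. It is related in spirit to the use of complex analysis in population recovery [14].

Section II records two facts about optimal codes. Section III defines the scheme and states the results. Section IV proves the comparison with independent labels and applies it to arbitrary patterns. Section V treats Gaussian patterns, and Section VI discusses what remains open.

## II. OPTIMAL LOSSY CODES

The message $y\in\{\pm1\}^M$ has independent components with $\Pr(y_\mu=1)=p$. Distortion is measured by the Hamming distance $d$. Throughout, we fix
$$0<D<p\le 1/2 .$$
The rate-distortion function is $R(D)=H_2(p)-H_2(D)$ [15].

A *code* is any map, possibly randomized, from $y$ to a word $\tilde y\in\{\pm1\}^M$. We call it *$\varepsilon$-optimal* if
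$$\mathcal H(\tilde y)\le M\,(R(D)+\varepsilon),\qquad \mathbb E\,d(y,\tilde y)\le M(D+\varepsilon), \tag{1}$$
where $\mathcal H$ is the entropy in bits. The codes we construct have at most $2^{M(R(D)+\varepsilon)}$ words, so our results also hold for fixed-length coding.

Let $W$ be the channel that flips each symbol independently with probability $D$. Let $\xi\in\{\pm1\}^M$ have independent components with
$$\Pr(\xi_\mu=1)=a:=\frac{p-D}{1-2D}. \tag{2}$$
Passing $\xi$ through $W$ produces the law of $y$, with mutual information $R(D)$ per symbol. We call $\xi$ the *independent labels*.

We use Marton's inequality [16]. If $Q'$ is a product law on $\{\pm1\}^M$, then any law $Q$ can be coupled with it at expected Hamming distance at most $\sqrt{M\,\mathrm{KL}(Q\|Q')/2}$. The divergence is measured in nats.

**Lemma 1.** *Let $z$ be obtained by passing the output of an $\varepsilon$-optimal code through $W$. The laws of $z$ and $y$ can be coupled so that $\mathbb E\,d(z,y)\le C_0\sqrt\varepsilon\,M$, where $C_0$ depends only on $D$.*

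*Proof.* Put $D'=\mathbb E\,d(y,\tilde y)/M$. The mutual information in bits satisfies $I(y;\tilde y)\le\mathcal H(\tilde y)$, so
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(P_{y|\tilde y}\,\|\,W(\cdot|\tilde y)\big)
&=\big[I(y;\tilde y)-MR(D)\big]\ln2+M(D'-D)\ln\frac{1-D}{D}\\
&\le M\varepsilon\ln\frac{2(1-D)}{D}.
\end{aligned}
$$
Apply Marton's inequality for each $\tilde y$, and then Jensen's inequality. ∎

The second fact is Shannon's covering argument with some words forbidden.

**Lemma 2.** *Suppose that sets $\mathcal G_M\subset\{\pm1\}^M$ satisfy $\Pr(\xi\in\mathcal G_M)\to1$. For every $\varepsilon>0$ and all large $M$, some $\varepsilon$-optimal code has all its words in $\mathcal G_M$.*

*Proof.* Join $\xi$ and $y$ by $W$. Let $\mathcal A$ be the set of pairs with
$$\xi\in\mathcal G_M,\qquad d(\xi,y)\le M(D+\varepsilon/2),\qquad \frac{\Pr(\xi|y)}{\Pr(\xi)}\le2^{M(R(D)+\varepsilon/2)}.$$
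By the law of large numbers $\Pr(\mathcal A)\to1$. Hence $\Pr(\mathcal A|y)\ge1/2$ for a set of messages whose probability tends to one. For such a message, an independent copy $\xi'$ of $\xi$ satisfies $(\xi',y)\in\mathcal A$ with probability at least $2^{-M(R(D)+\varepsilon/2)-1}$.

Draw $\lfloor2^{M(R(D)+\varepsilon)}\rfloor$ such copies, and replace those outside $\mathcal G_M$ by a fixed element of $\mathcal G_M$. Nearest-word encoding has average distortion at most $M(D+\varepsilon/2)+o(M)$, so some realization satisfies Eq. (1). ∎

## III. COMPRESSION WITH CONTINUOUS COUPLINGS

Let $X$ be the real $M\times N$ matrix whose rows are the patterns. We set $\mathrm{sign}(0)=1$ and apply scalar functions to vectors componentwise. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the componentwise product, $\mathbf 1$ for the all-ones vector, and $t_\pm=\max(\pm t,0)$. The scheme is as follows.

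- **Compression:** Given $y$, select $s\in\mathbb R^N$ by any rule. The rule may depend on $X$ and may take unlimited time.
- **Decoding:** Form the local fields $u=Xs$ and output $\tilde y=\mathrm{sign}(u)$.

Fixed thresholds, one for each output, amount to one more column of $X$. We say that the code has *margin $(\kappa,\eta)$* if
$$\mathbb E|u|^2\le M,\qquad \mathbb E\,\#\{\mu:|u_\mu|<\kappa\}\le\eta M. \tag{3}$$
The first condition fixes the scale of the fields. The second says that, on average, all but a fraction $\eta$ of them are at least $\kappa$ away from zero.

Our first result says that patterns which decode a nearly optimal code with a margin must also be able to store independent labels.

**Theorem 1 (arbitrary patterns).** *For all $\kappa,\zeta>0$ there is $\varepsilon=\varepsilon(p,D,\kappa,\zeta)>0$ with the following property. For any $M$, $N$, $X$ and $\eta\ge0$, if $X$ decodes an $\varepsilon$-optimal code with margin $(\kappa,\eta)$, then*
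$$\mathbb E\min_{s\in\mathbb R^N}d\big(\xi,\mathrm{sign}(Xs)\big)\le(\eta+\zeta)M. \tag{4}$$
*If moreover $N\le M/2$ and $\eta+\zeta\le1/2$, then*
$$H_2(N/M)\ge H_2(a)-H_2(\eta+\zeta). \tag{5}$$

For unbiased messages $a=1/2$ at every $D$. Take any $\delta<1/2$, any $\eta<1/2$ with $H_2(\eta)<1-H_2(\delta)$, and any $\kappa>0$. By Eq. (5), all codes with $N\le\delta M$ and margin $(\kappa,\eta)$ stay a positive distance from the point $(D,R(D))$. This distance does not depend on the length or on the patterns.

For the Gaussian patterns of Ref. [4], no margin has to be assumed. With $Z$ standard normal, define
$$\delta_c(a)=\min_{\theta\in\mathbb R}\Big[a\,\mathbb E(Z-\theta)_+^2+(1-a)\,\mathbb E(Z+\theta)_+^2\Big]. \tag{6}$$
This is the reciprocal of Gardner's capacity for labels of bias $a$ [3]. It satisfies $\delta_c(a)\le\delta_c(1/2)=1/2$, and $\delta_c(a)\sim2a\ln(1/a)$ as $a\to0$.

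**Theorem 2 (Gaussian patterns).** *Let $X$ have independent standard normal entries, and let $M\to\infty$ with $N/M\to\delta>0$. Consider codes, chosen after $X$ is drawn, whose words have the form $\mathrm{sign}(Xs+\theta\mathbf 1)$. Both $s\in\mathbb R^N$ and $\theta\in\mathbb R$ may vary from word to word.*

*(a) If $\delta<\delta_c(a)$, there is $\varepsilon>0$ such that, with probability tending to one, none of these codes is $\varepsilon$-optimal.*

*(b) If $\delta>\delta_c(a)$, there is $\kappa>0$ such that for every $\varepsilon>0$, with probability tending to one, one of them is $\varepsilon$-optimal and has margin $(\kappa,0)$.*

Part (b) also shows that the constant $1/2$ obtained from Theorem 1 is the best possible.

The obstruction in part (a) comes from demanding the optimal rate and distortion together. For $p=1/2$, the Hebb rule $s=X^{\mathsf T}y$ has limiting distortion $\Pr(Z>\sqrt\delta)$ per symbol. As $D\to1/2$, the distortion alone can therefore be reached with $\delta=O(R(D))$.

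For comparison, let $f_k(u)=\mathrm{sign}(k-|u|)$ be the window of Ref. [4], with $\Pr(|Z|\le k)=a$. Put
$$\rho^2=\frac{(p-D)(1-p-D)}{p(1-p)}. \tag{7}$$

**Proposition 3 (window).** *Let $X$ be as in Theorem 2, with $\delta>2\rho^2$. For every $\varepsilon>0$, with probability tending to one, some $\varepsilon$-optimal code has all its words of the form $f_k(Xs/\sqrt N)$ with $s\in\{\pm1\}^N$.*

This is a routine second-moment estimate, and its constant is not optimized. It is enough to show that, for Gaussian patterns, non-monotonicity saves an unbounded factor in dimension as $D\to p$:

| Message | Sign: threshold for $N/M$ | Window: sufficient $N/M$ |
|---|---|---|
| $p=1/2$ | $1/2$ | above $2(1-2D)^2=O(R)$ |
| fixed $p<1/2$ | $\Theta(R\ln(1/R))$ | $O(R)$ |

For example, at $p=1/2$ and $D=0.45$ the optimal rate is about $0.0072$. The window attains it with any ratio $N/M>0.02$, while the sign function fails at every ratio below $0.5$.

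## IV. ANALYSIS FOR ARBITRARY PATTERNS

Let $V\subset\mathbb R^M$ be the subspace of possible fields, and let $P$ be the orthogonal projection onto it. If a word $w\in\{\pm1\}^M$ admits nonzero weights $b\ge0$ with $P(w\circ b)=0$, then no field in $V$ has strictly the signs $w$. For $0<\gamma\le1$ we measure the quality of such a certificate by
$$J(w,b)=|\mathbf 1-b|^2+\gamma^{-1}|P(w\circ b)|^2. \tag{8}$$
Both lower bounds follow from the next statement, which says that certificates for independent labels yield certificates for optimal codewords.

**Proposition 4.** *For all $\gamma\in(0,1]$ and $\zeta>0$ there is $\varepsilon=\varepsilon(p,D,\gamma,\zeta)>0$ such that, for every $M$, every orthogonal projection $P$, every $c\in[0,1]$ and every $\varepsilon$-optimal code,*
$$\mathbb E\inf_{b\in[c,\infty)^M}J(\tilde y,b)\le\mathbb E\min_{b\in[c,1]^M}J(\xi,b)+\zeta M. \tag{9}$$

We cannot couple $\tilde y$ closely with $\xi$, because their entropies differ by an amount proportional to $M$. Instead we build a certificate whose cost can be computed from a few very noisy copies of the word.

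A *$t$-copy* of $w$ is formed independently at each site. The symbol is kept with probability $e^{-t}$ and is otherwise redrawn from the law (2). Write $T_tf(w)$ for the mean of $f$ over a $t$-copy of $w$. Then $T_t$ is a Markov semigroup that is symmetric with respect to the law of $\xi$.

**Lemma 5.** *There is $t_0=t_0(p,D)>0$ with the following property. For any $t_1,\dots,t_6\ge t_0$, form conditionally independent $t_i$-copies of the output of an $\varepsilon$-optimal code, and likewise of $\xi$. The two sextuples can be coupled so that the expected number of sites at which they differ is at most $C_0\sqrt\varepsilon\,M$.*

*Proof.* Let $Q_\pm$ be the law on $\{\pm1\}^6$ of the six copies of a single symbol $\pm1$. As $t_0\to\infty$, both laws converge, uniformly in the $t_i$, to the same strictly positive law. For large $t_0$,
$$L_\pm=\frac{(1-D)Q_\pm-DQ_\mp}{1-2D}$$
are therefore probability laws, and $Q_\pm=(1-D)L_\pm+DL_\mp$. Thus the copies can be generated by applying $W$ and then applying the channel $L$ at each site. Couple the two outputs of $W$ by Lemma 1, and use the same output of $L$ wherever they agree. ∎

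The next lemma expresses low noise through high noise. The norm $\|\cdot\|_4$ is taken under the law of $\xi$.

**Lemma 6.** *For all $t_0,\tau,\omega>0$ there are finitely many times $t_j\ge t_0$ and real numbers $c_j$, independent of $M$, such that every $f:\{\pm1\}^M\to\mathbb R$ satisfies*
$$\Big\|T_\tau f-\sum_jc_jT_{t_j}f\Big\|_4\le\omega\|f\|_4 .$$

*Proof.* A symmetric Markov semigroup extends analytically to the sector $|\arg t|<\pi/4$ as a family of contractions of complex $L^4$ [17]. The map $t(x)=t_0\sqrt{(1+x)/(1-x)}$ takes the unit disk onto this sector. By Cauchy's estimate,
$$T_{t(x)}=\sum_{m\ge0}A_mx^m,\qquad\|A_m\|_{4\to4}\le1 .$$
Let $x_*\in(-1,1)$ satisfy $t(x_*)=\tau$, and choose $n$ with $\sum_{m>n}|x_*|^m\le\omega/2$.

For small $\sigma>0$ take the nodes $x_j=j\sigma$, $1\le j\le n+1$. Let $c_j$ be the Lagrange weights that recover the value at $x_*$ of a polynomial of degree at most $n$ from its values at these nodes. Then $\sum_j|c_j|=O(\sigma^{-n})$, whereas the terms with $m>n$ have total norm $O(\sigma^{n+1})$ at each node. The error is therefore at most $\omega/2+O(\sigma)$, uniformly in $M$. Take $\sigma$ small and $t_j=t(x_j)\ge t_0$. ∎

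*Proof of Proposition 4.* We proceed in three steps.

*Step 1: the optimal certificate is stable.* Let $b(w)$ be the minimizer of $J(w,\cdot)$ on $[c,1]^M$. If $w$ and $w'$ differ at $m$ sites, then for every $b$ in this box
$$|J(w,b)-J(w',b)|\le4\gamma^{-1}\sqrt{Mm}.$$
Since $J(w,\cdot)$ is the sum of $|\mathbf 1-b|^2$ and a convex function,
$$|b(w')-b(w)|^2\le J(w,b(w'))-J(w,b(w))\le8\gamma^{-1}\sqrt{Mm}.$$
Define $F_\mu(w)=\sqrt{b_\mu(w)-c}\in[0,1]$. The inequality $|\sqrt x-\sqrt{x'}|^2\le|x-x'|$ gives
$$\frac1M\sum_\mu|F_\mu(w)-F_\mu(w')|^4\le\frac8\gamma\sqrt{\frac mM}. \tag{10}$$

*Step 2: approximation at high noise.* For vector-valued functions put $\|F\|_r^r=M^{-1}\sum_\mu\mathbb E|F_\mu(\xi)|^r$. A $\tau$-copy differs from its original at no more than $\tau M$ sites on average. Hence Eq. (10) and Jensen's inequality give
$$\|T_\tau F-F\|_4^4\le8\sqrt\tau/\gamma .$$
Given $\omega\in(0,1)$, take $\tau$ small and apply Lemma 6 to each component. We obtain
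$$G=\sum_jc_jT_{t_j}F,\qquad t_j\ge t_0,\qquad\|G-F\|_4\le\omega,$$
where $t_0$ comes from Lemma 5. The $c_j$ and $t_j$ depend only on $p,D,\gamma,\omega$.

Now set
$$\hat b(w)=c\mathbf 1+G(w)\circ G(w). \tag{11}$$
The square is the usual device of sum-of-squares arguments. It ensures that $\hat b(w)\in[c,\infty)^M$ for every $w$, including words at which $G$ is far from $F$.

By the Cauchy–Schwarz inequality, $\|\hat b-b\|_2\le\|G-F\|_4\|G+F\|_4\le3\omega$. Also $J(\xi,b(\xi))\le J(\xi,\mathbf 1)\le M/\gamma$, and $\sqrt{J(w,\cdot)}$ is $\sqrt{2/\gamma}$-Lipschitz. We can therefore choose $\omega=\omega(\gamma,\zeta)$ so that
$$\mathbb E J(\xi,\hat b(\xi))\le\mathbb E J(\xi,b(\xi))+\zeta M/2. \tag{12}$$

*Step 3: six copies determine the cost.* Put $\bar m=2a-1$ and $\ell(x)=\bar m+e^{t_0}(x-\bar m)$. A $t_0$-copy $z$ of $w$ satisfies $\mathbb E[\ell(z)|w]=w$. Similarly, $G(w)$ is a linear combination of conditional means $\mathbb E[F(z)|w]$ over $t_j$-copies.

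Insert Eq. (11) into Eq. (8) and expand. Each term contains at most two factors $w$ and at most four factors $G(w)$. Represent each factor by its own independent copy. Then $J(w,\hat b(w))$ becomes a linear combination of quantities
$$\mathbb E\big[\langle\phi,A\psi\rangle\,\big|\,w\big],\qquad A\in\{I,P\}. \tag{13}$$
Here $\phi$ and $\psi$ are componentwise products, possibly empty, of factors $\ell(z^i)$ and $F(z^i)$. At most six copies $z^i$ occur in each term, all at times at least $t_0$. The number of terms and their coefficients are bounded in terms of $p,D,\gamma,\zeta$, and so are the constants $C$ below.

Every factor has bounded components. If the copies are altered at $m$ sites, each factor moves by at most $C\sqrt M(m/M)^{1/8}$ in Euclidean norm. For $F$ this follows from Eq. (10), and for $\ell$ it is immediate. Since $\|A\|\le1$, the inner product in Eq. (13) changes by at most $CM(m/M)^{1/8}$. Lemma 5 and Jensen's inequality now yield
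$$\big|\mathbb E J(\tilde y,\hat b(\tilde y))-\mathbb E J(\xi,\hat b(\xi))\big|\le CM\varepsilon^{1/16}.$$
For small $\varepsilon$ this is at most $\zeta M/2$. Together with Eq. (12), it proves Eq. (9). ∎

*Proof of Theorem 1.* Let $V$ be the range of $X$, and take $c=0$ and $\gamma=\min(1,\kappa^2\zeta/2)$. We bound each side of Eq. (9).

For a codeword $\tilde y=\mathrm{sign}(u)$ let $B=\{\mu:|u_\mu|\ge\kappa\}$. Every $b\ge0$ satisfies
$$\kappa\sum_{\mu\in B}b_\mu\le\langle\tilde y\circ b,u\rangle\le|P(\tilde y\circ b)|\,|u| .$$
Use $|\mathbf 1-b|^2\ge\#B-2\sum_{\mu\in B}b_\mu$ and complete the square in $|P(\tilde y\circ b)|$. This gives
$$J(\tilde y,b)\ge\#B-\gamma|u|^2/\kappa^2 .$$
By Eq. (3), the left side of Eq. (9) is at least $(1-\eta-\zeta/2)M$.

For the right side, write $\gamma^{-1}|Px|^2=\max_{v\in V}\{2\langle x,v\rangle-\gamma|v|^2\}$. The minimax theorem gives
$$\min_{b\in[0,1]^M}J(\xi,b)=\max_{v\in V}\Big\{\sum_\mu\min_{0\le\beta\le1}\big[(1-\beta)^2+2\beta\xi_\mu v_\mu\big]-\gamma|v|^2\Big\}.$$
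Choose $\beta=0$ where $\xi_\mu v_\mu>0$, and $\beta=1$ elsewhere. The expression is then at most
$$\max_{v\in V}\#\{\mu:\xi_\mu v_\mu>0\}\le M-\min_sd\big(\xi,\mathrm{sign}(Xs)\big).$$
Proposition 4, with $\zeta/2$ in place of $\zeta$, proves Eq. (4).

Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$. For $N\le M/2$, Sauer's lemma [18] therefore bounds the number of words $\mathrm{sign}(Xs)$ by $\sum_{j\le N}\binom Mj\le2^{MH_2(N/M)}$. By Eq. (4), these words form a code for $\xi$ with distortion at most $\eta+\zeta$ per symbol. Shannon's converse for the source $\xi$ gives Eq. (5). ∎

## V. ANALYSIS FOR GAUSSIAN PATTERNS

To remove the margin assumption, we need a robust form of Gardner's result for independent labels. We derive it from Gordon's inequality [19], as Stojnic did for the storage problem [20].

The inequality is the following. Let $\Gamma$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. Let $v,w$ range over compact sets, and let $\psi$ be continuous. Then for every real $t$,
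$$
\begin{aligned}
&\Pr\Big(\min_v\max_w\big[\langle w,\Gamma v\rangle+\psi(v,w)\big]<t\Big)\\
&\qquad\le2\Pr\Big(\min_v\max_w\big[|v|\langle g,w\rangle+|w|\langle h,v\rangle+\psi(v,w)\big]\le t\Big).
\end{aligned}\tag{14}
$$
We call the min–max on the right the *auxiliary value*.

**Lemma 7.** *Let $X$ be as in Theorem 2 and independent of $\xi$, and let $V=\{Xs+\theta\mathbf 1:s\in\mathbb R^N,\theta\in\mathbb R\}$.*

*(a) If $\delta<\delta_c(a)$, there is $c\in(0,1)$ such that, with probability tending to one,*
$$\sum_\mu(\xi_\mu u_\mu)_-\ge c\sqrt M\,|u|\qquad\text{for all }u\in V. \tag{15}$$

*(b) If $\delta>\delta_c(a)$, there is $\kappa>0$ such that, with probability tending to one, some $u\in V$ satisfies $|u|^2\le M$ and $\xi_\mu u_\mu\ge\kappa$ for all $\mu$.*

*Proof.* We apply Eq. (14) conditionally on $\xi$. Note that $\delta_c(a)=\min_\theta\mathbb E(\xi_1(Z+\theta))_-^2$.

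(a) On the half-circle $r^2+\theta^2=1$, $r\ge0$, define
$$m_K(r,\theta)=\mathbb E\min\big\{(\xi_1(rZ+\theta))_-,\,K\big\}^2 .$$
We have $m_\infty(r,\theta)\ge r^2\delta_c(a)$ for $r>0$, and $m_\infty(0,\pm1)\ge a$. Thus the continuous function $\sqrt{m_\infty}-r\sqrt\delta$ is positive on the half-circle. By Dini's theorem, there are $K<\infty$ and $c_1>0$ with $\sqrt{m_K}-r\sqrt\delta\ge2c_1$ throughout.

In Eq. (14), let $v=s$ range over the unit ball, and put $r=|s|$ and $\theta=\pm\sqrt{1-r^2}$. The two signs are treated separately. Let $w=-\xi\circ b$ with $b\in[0,K]^M$, and let $\psi=\theta\sum_\mu w_\mu$. With $u=Xs+\theta\mathbf 1$, the inner maximum on the left is $K\sum_\mu(\xi_\mu u_\mu)_-$.

On the right, choose $b_\mu=\min\{(\xi_\mu(rg_\mu+\theta))_-,K\}$. This shows that the inner maximum is at least $|b|(|b|-r|h|)$. In probability, $|h|/\sqrt M\to\sqrt\delta$ and $|b|/\sqrt M\to\sqrt{m_K(r,\theta)}$. The latter convergence is uniform, because $|b|/\sqrt M$ is Lipschitz in $(r,\theta)$ with constant $1+|g|/\sqrt M$. So the auxiliary value exceeds $c_1^2M$ with probability tending to one.

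Finally, $\|X\|/\sqrt M\to1+\sqrt\delta<2$ in probability, so all the fields considered have $|u|\le3\sqrt M$ with probability tending to one. Homogeneity gives Eq. (15) with $c=\min\{1/2,\,c_1^2/(3K)\}$.

(b) Choose $\theta$ and $\kappa_0>0$ with $\mathbb E(\kappa_0-\xi_1(Z+\theta))_+^2<\delta$. Apply Eq. (14) to $\Gamma=X^{\mathsf T}$. Let $v=\xi\circ b$ with $b\ge0$ and $|b|=1$, let $w$ range over the unit sphere of $\mathbb R^N$, and let $\psi=\langle b,\theta\xi-\kappa_0\mathbf 1\rangle$. Now $g\in\mathbb R^N$ and $h\in\mathbb R^M$, and the auxiliary value is at least
$$|g|-\big|\big(\kappa_0\mathbf 1-\xi\circ(h+\theta\mathbf 1)\big)_+\big| .$$
This is positive with probability tending to one. Hence, with probability tending to one,
$$\max_{|s|\le1}\big\langle b,\ \xi\circ(Xs+\theta\mathbf 1)-\kappa_0\mathbf 1\big\rangle\ge0\qquad\text{for all }b\ge0 .$$
The minimax theorem, with $b$ in the simplex, gives a single $s$ in the unit ball for which $u=Xs+\theta\mathbf 1$ satisfies $\xi_\mu u_\mu\ge\kappa_0$ for every $\mu$. With probability tending to one, $|u|\le(2+\sqrt\delta+|\theta|)\sqrt M$. Rescaling proves the claim. ∎

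*Proof of Theorem 2.* (a) By Lemma 7(a) and Markov's inequality, there is a set of matrices $X$, of probability tending to one, on which Eq. (15) holds with conditional probability $1-o(1)$ over $\xi$. Fix such a matrix. Since Eq. (15) holds for at least one $\xi$,
$$\sum_\mu|u_\mu|\ge c\sqrt M\,|u|\qquad\text{for all }u\in V. \tag{16}$$
We use Proposition 4 with this $c$, with $\gamma=c^4/3$ and with $\zeta=1$.

Suppose that $\xi$ satisfies Eq. (15). Since $\sum_\mu|u_\mu|\le\sqrt M|u|$, every $u\in V$ has
$$\min_{b\in[c,1]^M}\langle\xi\circ b,u\rangle=c\sum_\mu(\xi_\mu u_\mu)_+-\sum_\mu(\xi_\mu u_\mu)_-\le0 .$$
The compact convex set $\{P(\xi\circ b):b\in[c,1]^M\}\subset V$ therefore cannot be strictly separated from the origin, so it contains the origin. For such $\xi$ we get $\min_bJ(\xi,b)\le M$. For all other $\xi$ the minimum is at most $M/\gamma$. The right side of Eq. (9) is thus at most $2M+o(M)$.

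Now consider a codeword $\tilde y=\mathrm{sign}(u)$. We may assume $u\ne0$, since the field $\mathbf 1$ gives the same word as the field $0$. For every $b\in[c,\infty)^M$, Eq. (16) gives
$$|P(\tilde y\circ b)|\,|u|\ge\langle\tilde y\circ b,u\rangle\ge c\sum_\mu|u_\mu|\ge c^2\sqrt M\,|u| .$$
Hence $J(\tilde y,b)\ge c^4M/\gamma=3M$. For large $M$ this contradicts Eq. (9), so the code is not $\varepsilon$-optimal for the $\varepsilon$ of Proposition 4.

(b) Let $\mathcal G_M$ be the set of words that have a field as in Lemma 7(b). For a set of matrices $X$ of probability tending to one, $\Pr(\xi\in\mathcal G_M|X)=1-o(1)$. Lemma 2 supplies the code. ∎

It remains to treat the window. We combine soft covering [21] with a second-moment calculation of the kind used for symmetric perceptrons [22].

*Proof of Proposition 3.* Draw $n=\lfloor2^{M(R(D)+\varepsilon)}\rfloor$ independent uniform vectors $s^j\in\{\pm1\}^N$, and put $w^j=f_k(Xs^j/\sqrt N)$. Averaged over $X$, each $w^j$ has the law of $\xi$. Let $P_y$ be the law of the message, and define
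$$Q=\frac1n\sum_jW(\cdot|w^j),\qquad L_j(z)=\frac{W(z|w^j)}{P_y(z)} .$$
Draw $z$ from $W(\cdot|w^1)$. Symmetry, the inequality $\ln(x+x')\le\ln(1+x)+\ln(1+x')$ and Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(Q\|P_y)\le\mathbb E\ln\big(1+L_1(z)/n\big)+\ln\big(1+\mathbb EL_2(z)\big). \tag{17}$$
The variable $\ln L_1(z)$ is a sum of $M$ independent bounded terms of mean $R(D)\ln2$. The first term in Eq. (17) is therefore $O(\sqrt M)$.

For the second term, put $q=\langle s^1,s^2\rangle/N$. Let $C(q)$ be the correlation coefficient of $f_k(Z)$ and $f_k(Z')$, where $Z,Z'$ are standard normals with correlation $q$. Since $f_k$ is even, its Hermite expansion gives $0\le C(q)\le q^2$. The number $\rho$ in Eq. (7) is the correlation coefficient between a label and its image under $W$. Evaluating the sum over $z$ site by site, we obtain
$$\mathbb EL_2(z)=\mathbb E\big(1+\rho^2C(q)\big)^M\le\mathbb E\,e^{M\rho^2q^2}\le\big(1-2\rho^2M/N\big)^{-1/2}.$$
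The last step uses $e^{x^2/2}=\mathbb Ee^{xZ}$ and $\cosh x\le e^{x^2/2}$. The bound stays finite because $\delta>2\rho^2$.

Thus $\mathrm{KL}(Q\|P_y)=o(M)$ in probability. By Marton's inequality, $y$ can be coupled at expected distance $o(M)$ with a sample of $Q$. That sample lies at expected distance $MD$ from the codeword that generated it. Nearest-word encoding therefore has distortion at most $MD+o(M)$. ∎

## VI. SUMMARY AND DISCUSSION

Ref. [4] was guided by an analogy between lossy compression and perceptron storage. For the monotonic perceptron with Gaussian patterns, real couplings and a common threshold, we have shown that the two problems have exactly the same critical dimension. For unbiased messages it is $M/2$ at every rate in $(0,1)$, and no choice of patterns lowers it while the fields keep a fixed margin. Richer couplings, codebook design and entropy coding therefore cannot replace non-monotonicity at low rates, under either assumption.

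The lower bounds use optimality only through Lemma 1, so they also apply to error correction. Consider a code for the channel $W$ with rate at least $1-H_2(D)-\varepsilon$, error probability at most $\varepsilon$ and length $M\ge1/\varepsilon$. By Fano's inequality, its output law has divergence at most $3\varepsilon M\ln2$ from the uniform law. Marton's inequality then gives the conclusion of Lemma 1 for $p=1/2$, with a different constant. Theorems 1 and 2(a) thus hold for such codes as well, with $a=1/2$.

Several questions are left open. We have not proved the bound $M/2$ for arbitrary patterns without a margin, because the gap $\varepsilon$ in Theorem 1 depends on $\kappa$. Fields spread over many orders of magnitude might evade it. We have also shown only that the gap is positive, and the extrapolation in Lemma 6 gives very small values for it. Finally, our constructions encode by exhaustive search and say nothing about efficient compression.
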